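# A Superset-Importance Criterion for Infinitely Divisible Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

For a model with independent inputs, the total Sobol' indices $S_j^{T}$ and the superset importances $S_{j,k}^{\rm super}$ of pairs form a weighted graph, the FANOVA graph, which serves to detect additive structures. We ask what this graph says about the probability distribution of the output. Put $m=\sum_j S_j^{T}$ and $\theta=\sum_{j,k}\min(S_{j,k}^{\rm super},S_j^{T}S_k^{T})$. We prove that if $m^2\theta\to0$ along a sequence of square-integrable models, then every limit law of the standardized output is infinitely divisible. No higher moment and no bound on the order of the interactions is assumed. This extends the finite-variance form of Khintchine's theorem from sums to non-additive models. For bounded $m$, we determine exactly which sequences of Sobol' indices force this conclusion. In particular, when the order of the interactions is bounded, they do so if and only if $\theta\to0$. For smooth models whose inputs satisfy Poincaré inequalities, the criterion can be checked with derivative-based sensitivity measures.

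*Keywords:* Sensitivity analysis, Superset importance, FANOVA graph, Crossed DGSM, Infinite divisibility, Hoeffding decomposition

## 1. Introduction

Variance-based sensitivity analysis divides the variance of a model output among the groups of its independent inputs [22]. When the inputs are numerous, two summaries of this division are usually retained: the total index of each input and the superset importance of each pair [13, 17]. They are displayed in the FANOVA graph [18]. The first is bounded by a derivative-based global sensitivity measure (DGSM) [23, 15], and Roustant, Fruth, Iooss and Kuhnt [20] proved that the second is bounded by a crossed DGSM.

These quantities are second moments, and they are used to learn the form of the model. However, in one classical case they also constrain the law of the output. If the graph has no edges and all total indices are small, then the output is a sum of small independent terms. By the theorem of Bawly and Khintchine [12], its law is nearly infinitely divisible. This fails for general models with small total indices, whose output may take only two values. We therefore ask: *which FANOVA graphs force the output to be nearly infinitely divisible?*

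The closest results that we know fall into three groups.

- Infinitely divisible limits have been obtained for finitely dependent arrays [7], and for martingales whose conditional characteristics converge [4]. The limits of quadratic forms in sparse Bernoulli variables are described in [3]. These results use information that Sobol' indices do not contain.
- For models with only second-order interactions, de Jong [8] proved asymptotic normality under an eigenvalue condition combined with conditions on the tails of the terms. For any fixed order, normality follows from small total indices and fourth-moment conditions [9, 10].
- Second-order Poincaré inequalities deduce normality from first and second differences or derivatives [5, 6, 16, 25]. They classically use fourth moments, which Trauthwein [24] reduced to moments of order $2+\varepsilon$ on the Poisson space.

In this paper we use moments of order exactly two. Normality cannot then be the conclusion, as additive models show, and infinite divisibility takes its place. We measure how much the FANOVA graph overlaps with the complete graph weighted by products of total indices. If this overlap $\theta$ is small compared with $m^{-2}$, where $m$ is the mean dimension, the output is nearly infinitely divisible. The input distributions are arbitrary, and both the degrees of the graph and the order of the interactions may grow. We also prove a converse, which gives a complete answer in terms of Sobol' indices when $m$ is bounded. Unlike the normal approximation results above, our theorem comes without a rate of convergence.

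Section 2 defines the overlap index. Section 3 proves the limit theorem, and Section 4 identifies the limit. Section 5 states the converse, whose construction is given in Appendix A. Section 6 treats some analytical functions, and Section 7 concludes.

## 2. Global sensitivity measures and the overlap index

### 2.1. Variance-based sensitivity measures

Let $\mathbf X=(X_1,\dots,X_d)$ have independent components. A *model* is a real function $g$ such that $g(\mathbf X)$ has a finite variance $D>0$. Its standardized output is $Y=(g(\mathbf X)-Eg(\mathbf X))/\sqrt D$. We write $\|\cdot\|$ for the $L^2$ norm.

The Sobol'–Hoeffding decomposition [22, 11] is the unique expansion $g=\sum_I g_I(\mathbf X_I)$ in which $g_I$ has zero mean with respect to each $X_j$, $j\in I$. For nonempty $I$, the Sobol' index is $S_I=\|g_I\|^2/D$. The total indices, the superset importances and the mean dimension are

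$$S_j^{T}=\sum_{I\ni j}S_I,\qquad S_{j,k}^{\rm super}=\sum_{I\supseteq\{j,k\}}S_I,\qquad m=\sum_jS_j^{T}=\sum_I|I|\,S_I\ge1 .$$

In particular $S_{j,j}^{\rm super}=S_j^{T}$. A function has *order at most $L$* if its terms with $|I|>L$ vanish.

### 2.2. The overlap index of a FANOVA graph

**Definition 1.** *The overlap index of a model is*

$$\theta=\sum_{j=1}^d\sum_{k=1}^d\min\big(S_{j,k}^{\rm super},\,S_j^{T}S_k^{T}\big).\tag{1}$$

For an additive model, $m=1$ and $\theta=\sum_j(S_j^{T})^2$, which is small exactly when all total indices are small. In general, $\theta$ is small if a set of edges of small total weight can be deleted so that the remaining graph is sparse relative to the total indices. The part of (1) carried by that remaining graph is analogous to the term $b_1$ of the Chen–Stein method [2].

The index also has a spectral interpretation, close in spirit to the eigenvalue condition of [8].

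**Proposition 1.** *Let $\rho$ be the spectral radius of the matrix $W$ with entries $W_{jk}=(S_{j,k}^{\rm super})^{1/2}$. Then $\theta\le m\rho$. If the model has order at most $L$, then $\rho\le2\sqrt L\,\theta^{1/4}$.*

*Proof.* Discard the inputs with zero total index, and put $b_j=(S_j^{T})^{1/2}$. A minimum is at most a geometric mean, so $\theta\le\sum_{j,k}b_jW_{jk}b_k\le m\rho$.

For $\kappa\ge1$, write $W=W'+W''$, where $W'$ keeps the entries with $W_{jk}\le\kappa b_jb_k$. The Frobenius norm of $W'$ is at most $\kappa\sqrt\theta$. Moreover,

$$\sum_kW''_{jk}b_k\le\frac1{\kappa b_j}\sum_kS_{j,k}^{\rm super}\le\frac L\kappa\, b_j ,$$

so the operator norm of $W''$ is at most $L/\kappa$ by the Schur test. Take $\kappa=\sqrt L\,\theta^{-1/4}$, which is at least 1 because $\theta\le m^2\le L^2$. $\square$

### 2.3. Difference operators

For $A\subseteq\{1,\dots,d\}$, let $E_A$ denote integration with respect to $\mathbf X_A$. Put $\Delta_A=\mathrm{Id}-E_A$ and $\Delta_j=\Delta_{\{j\}}$. These are commuting orthogonal projections. The following standard facts hold for complex square-integrable functions, with inputs in any measurable spaces. By orthogonality,

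$$\|\Delta_Af\|^2=\sum_{I\cap A\ne\emptyset}\|f_I\|^2\le\sum_{j\in A}\|\Delta_jf\|^2,\tag{2}$$

$$\sum_j\|\Delta_jf\|^2\le L\|f\|^2\quad\text{if $f$ has order at most $L$.}\tag{3}$$

If $\mathbf X'$ is an independent copy of $\mathbf X$, Jansen's formula [14] reads

$$\|\Delta_Af\|^2=\tfrac12E\,|f(\mathbf X'_A,\mathbf X_{-A})-f(\mathbf X)|^2 .\tag{4}$$

It implies

$$\|\Delta_Ae^{if}\|\le\|\Delta_Af\|\quad\text{for real }f.\tag{5}$$

Given a graph $G$ on $\{1,\dots,d\}$, let $N_k$ consist of $k$ and its neighbors. We say that $f$ is *carried by $G$* if $f_I=0$ whenever $I$ contains two distinct non-adjacent vertices. In that case $\Delta_kf$ depends only on $\mathbf X_{N_k}$.

## 3. A link between superset importance and infinite divisibility

We consider a sequence of models $g_n$, in which the number of inputs and their distributions may depend on $n$. The standardized outputs $Y_n$ are tight. A *limit law* is the weak limit of a subsequence of their laws.

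**Theorem 1.** *Let $g_n$ be square-integrable models with independent inputs, mean dimensions $m_n$ and overlap indices $\theta_n$. If $m_n^2\theta_n\to0$, then every limit law of $Y_n$ is infinitely divisible.*

The proof first thresholds the FANOVA graph. It then shows that the contribution of a neighborhood to the output is almost independent of the rest, even when the inputs of that neighborhood are biased towards a rare event. This yields a differential equation for the joint characteristic function of two correlated runs of the model, from which infinite divisibility follows.

### 3.1. Thresholding the graph

Assume that $g$ is centered with $D=1$, and fix an integer $L\ge1$. Let $G$ be the graph joining $j\ne k$ when $S_{j,k}^{\rm super}>S_j^{T}S_k^{T}$. Define

$$f=\sum_{\substack{I\text{ clique of }G\\1\le|I|\le L}}g_I,\qquad T_k=\|\Delta_kf\|^2,\qquad Z_k=\Delta_{N_k}f .\tag{6}$$

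Thus $f$ is carried by $G$ and has order at most $L$.

**Lemma 1.** *We have*

$$\|g-f\|^2\le\theta+\frac mL,\qquad\sum_kT_k\le m,\qquad\sum_kT_k\|Z_k\|^2\le\theta .$$

*Proof.* A set that is not a clique contains a non-adjacent pair $j\neq k$, for which the minimum in (1) is $S_{j,k}^{\rm super}$. Such sets therefore carry a variance of at most $\theta$. The sets with $|I|>L$ carry at most $m/L$, by Markov's inequality.

Next, $T_k\le S_k^{T}$, and (2) gives $\|Z_k\|^2\le\sum_{j\in N_k}S_j^{T}$. For $j\in N_k$, the minimum in (1) is $S_j^{T}S_k^{T}$. The last two bounds follow. $\square$

### 3.2. A decoupling inequality

The next lemma is the main step. The weights $u$ and $v$ enter only through $L^2$ norms, so they may be concentrated on arbitrarily rare events.

**Lemma 2.** *Let $h$ be a real square-integrable function of independent inputs, carried by a graph $G$ and of order at most $L$. Let $N$ be a set of inputs, let $Z=\Delta_Nh$, and let $u,v$ be complex square-integrable functions of $\mathbf X_N$. Then*

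$$\Big|E[uv\,e^{ih}]-E[e^{ih}]\,E[uv\,e^{iZ}]\Big|\le\|v\|\bigg(3\sqrt L\,\|u\|\,\|Z\|+2\Big(\sum_{j\notin N}\|\Delta_jh\|^2\,\|\Delta_{N_j}u\|^2\Big)^{1/2}\bigg).$$

*Proof.* Put $F=\exp(iE_Nh)$ and, for each value $x$ of $\mathbf X_N$, put $B_x=\exp(iZ(x,\cdot))$. Both are functions of $\mathbf X_{-N}$ of modulus one. With $c(x)=E[FB_x]-E[F]E[B_x]$, we have

$$E[uv\,e^{ih}]-E[F]\,E[uv\,e^{iZ}]=E[uv\,c(\mathbf X_N)].\tag{7}$$

For $j\notin N$, let

$$a_j=\|\Delta_jh\|^2,\qquad b_j(x)=E\big[(\Delta_jZ)^2\mid\mathbf X_N=x\big].$$

By (5), $\|\Delta_jF\|^2\le a_j$ and, for almost every $x$, $\|\Delta_jB_x\|^2\le b_j(x)$.

Fix such an $x$. Split the complement of $N$ into $J=\{j\notin N:a_j\le b_j(x)\}$ and the remaining set $J'$. The variables $E_JF$ and $E_{J'}B_x$ depend on disjoint sets of inputs, so they are independent. Hence

$$c(x)=E[FB_x]-E[E_JF\cdot E_{J'}B_x]=E[\Delta_JF\cdot B_x]+E[E_JF\cdot\Delta_{J'}B_x].$$

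It follows that $|c(x)|\le\|\Delta_JF\|+\|\Delta_{J'}B_x\|$. By (2),

$$|c(\mathbf X_N)|^2\le2\sum_{j\notin N}\phi_j,\qquad\text{where }\phi_j=\min\big(a_j,b_j(\mathbf X_N)\big).\tag{8}$$

Since $h$ is carried by $G$, the function $\Delta_jZ=\Delta_N\Delta_jh$ depends only on $\mathbf X_{N_j}$. So does $\phi_j$, which is therefore independent of $E_{N_j}u$. Also $\phi_j\le a_j$ and $E\phi_j\le\|\Delta_jZ\|^2$. Writing $u=E_{N_j}u+\Delta_{N_j}u$, we obtain

$$E\big[|u|^2\phi_j\big]\le2\|u\|^2\|\Delta_jZ\|^2+2a_j\|\Delta_{N_j}u\|^2 .$$

Sum over $j$, and use (8) and then (3) for $Z$:

$$\|u\,c(\mathbf X_N)\|^2\le4L\|u\|^2\|Z\|^2+4\sum_{j\notin N}a_j\|\Delta_{N_j}u\|^2 .$$

The Cauchy–Schwarz inequality now bounds (7). Finally $|E[e^{ih}]-E[F]|\le\|Z\|$, so replacing $E[F]$ by $E[e^{ih}]$ costs at most $\|u\|\|v\|\|Z\|$. $\square$

### 3.3. Two correlated runs of the model

For $\tau\in[0,1]$, consider the positive semidefinite Hermitian form associated with the noise operator [19, Chapter 8]:

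$$\langle p,q\rangle_\tau=\sum_I\tau^{|I|}\,E[p_I\overline{q_I}].$$

With $f$ and $Z_k$ as in (6), define for real $t,s$

$$\Phi_\tau(t,s)=\langle e^{itf},e^{isf}\rangle_\tau,\qquad K_\tau(t,s)=\sum_k\big\langle\Delta_ke^{itZ_k},\Delta_ke^{isZ_k}\big\rangle_\tau .$$

For each $\tau$, the function $K_\tau$ is a positive semidefinite kernel in $(t,s)$.

**Lemma 3.** *For all real $t,s$ and all $\tau\in[0,1]$,*

$$\big|\tau\,\partial_\tau\Phi_\tau(t,s)-K_\tau(t,s)\,\Phi_\tau(t,s)\big|\le6\,|ts|\,(|t|+|s|)\sqrt{Lm\theta}.$$

*Proof.* Let $\delta_k=f(X_k',\mathbf X_{-k})-f(\mathbf X)$, and put

$$\omega_{k,t}=e^{-itf}\Delta_ke^{itf}=1-E\big[e^{it\delta_k}\mid\mathbf X\big].$$

The difference $\delta_k$ is unchanged if $f$ is replaced by $\Delta_kf$. Thus $\omega_{k,t}$ depends only on $\mathbf X_{N_k}$. Since $f-Z_k$ does not depend on $X_k$,

$$\omega_{k,t}\,e^{itf}=\Delta_ke^{itf},\qquad\omega_{k,t}\,e^{itZ_k}=\Delta_ke^{itZ_k}.\tag{9}$$

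If $j\notin N_k$, then $k\notin N_j$, so $\Delta_{N_j}\delta_k=Z_j(X_k',\mathbf X_{-k})-Z_j(\mathbf X)$. Integration over $X_k'$ is a contraction that commutes with $\Delta_{N_j}$. Hence (4) and (5) give

$$\|\omega_{k,t}\|^2\le t^2T_k,\qquad\|\Delta_{N_j}\omega_{k,t}\|^2\le2t^2\|\Delta_kZ_j\|^2\quad(j\notin N_k).\tag{10}$$

Independently for each $j$, let $\tilde X_j=X_j$ with probability $\tau$, and let $\tilde X_j$ be an independent copy of $X_j$ otherwise. Then $E[q(\tilde{\mathbf X})\mid\mathbf X]=\prod_j(E_j+\tau\Delta_j)q$, and so

$$E\big[p(\mathbf X)\overline{q(\tilde{\mathbf X})}\big]=\langle p,q\rangle_\tau .$$

Regard the pairs $(X_j,\tilde X_j)$ as new independent inputs. The function $h=tf(\mathbf X)-sf(\tilde{\mathbf X})$ has Hoeffding terms $tf_I(\mathbf X_I)-sf_I(\tilde{\mathbf X}_I)$. It is therefore carried by $G$ and has order at most $L$. With $r=|t|+|s|$, it satisfies $\|\Delta_Ah\|\le r\|\Delta_Af\|$ for every $A$. Moreover $E[e^{ih}]=\Phi_\tau(t,s)$.

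Apply Lemma 2 with $N=N_k$, $u=\omega_{k,t}(\mathbf X)$ and $v=\overline{\omega_{k,s}(\tilde{\mathbf X})}$. By (9) and (10),

$$\begin{aligned}&\Big|\big\langle\Delta_ke^{itf},\Delta_ke^{isf}\big\rangle_\tau-\Phi_\tau(t,s)\big\langle\Delta_ke^{itZ_k},\Delta_ke^{isZ_k}\big\rangle_\tau\Big|\le|ts|\,r\sqrt{T_k}\;e_k,\\&\text{where}\quad e_k=3\sqrt{LT_k}\,\|Z_k\|+2\sqrt2\,\Big(\sum_jT_j\|\Delta_kZ_j\|^2\Big)^{1/2}.\end{aligned}$$

By (3), $\sum_k\|\Delta_kZ_j\|^2\le L\|Z_j\|^2$. Lemma 1 then yields

$$\Big(\sum_ke_k^2\Big)^{1/2}\le(3+2\sqrt2)\sqrt{L\theta}\le6\sqrt{L\theta}.\tag{11}$$

Now sum over $k$. Use the identity $\sum_k\langle\Delta_kp,\Delta_kq\rangle_\tau=\tau\,\partial_\tau\langle p,q\rangle_\tau$, the Cauchy–Schwarz inequality and $\sum_kT_k\le m$. $\square$

### 3.4. Proof of Theorem 1

We may assume that each $g_n$ is standardized and that $Y_n$ converges to a law with characteristic function $\varphi$. Put $\varepsilon_n=m_n^2\theta_n>0$ and $L_n=\lceil m_n\varepsilon_n^{-1/2}\rceil$, and let $f_n$ be given by (6). Once $\varepsilon_n\le1$, we have

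$$\|g_n-f_n\|^2\le\varepsilon_n+\sqrt{\varepsilon_n}\to0,\qquad\eta_n:=\sqrt{L_nm_n\theta_n}\le\sqrt2\,\varepsilon_n^{1/4}\to0.\tag{12}$$

So the characteristic function $\varphi_n$ of $f_n$ tends to $\varphi$ locally uniformly.

Let $a>0$ be such that $\varphi$ has no zero on $[-a,a]$. There is $c>0$ with $|\varphi_n|^2\ge c$ on this interval for large $n$. All estimates below are uniform in $t,s\in[-a,a]$, and we omit the index $n$ from $\Phi$ and $K$. Lemma 3 gives

$$\tau\,\partial_\tau\Phi_\tau=K_\tau\Phi_\tau+R_\tau,\qquad\int_{\eta_n}^1|R_\tau|\,\frac{d\tau}\tau\le12a^3\eta_n\log\frac1{\eta_n}=o(1).\tag{13}$$

On the diagonal, $K_\tau(t,t)\ge0$ and $c\le|\varphi_n(t)|^2\le\Phi_\tau(t,t)\le1$. Integrating (13) therefore gives

$$c\int_{\eta_n}^1K_\tau(t,t)\,\frac{d\tau}\tau\le1+o(1).$$

Since $|K_\tau(t,s)|\le\frac12\big(K_\tau(t,t)+K_\tau(s,s)\big)$, it follows that for large $n$

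$$\int_{\eta_n}^1|K_\tau(t,s)|\,\frac{d\tau}\tau\le\frac2c .\tag{14}$$

Define $\Lambda_n(t,s)=\int_{\eta_n}^1K_\tau(t,s)\,d\tau/\tau$. This kernel is continuous and positive semidefinite, and it vanishes at $(0,0)$. Solving the linear equation (13) and using (14), we get $\Phi_1=\Phi_{\eta_n}e^{\Lambda_n}+o(1)$. Furthermore,

$$\Phi_1(t,s)=\varphi_n(t-s),\qquad\big|\Phi_{\eta_n}(t,s)-\varphi_n(t)\overline{\varphi_n(s)}\big|\le\eta_n .$$

Consequently,

$$\varphi(t-s)=\varphi(t)\,\overline{\varphi(s)}\,e^{\Lambda_n(t,s)}+o(1).\tag{15}$$

As $|\Lambda_n|\le2/c$, relation (15) shows that $\varphi$ has no zero on $[-2a,2a]$. Starting from a small $a$ and repeating the argument, we see that $\varphi$ has no zero at all, and that (15) holds for every $a$.

Let $\psi$ be the continuous logarithm of $\varphi$ with $\psi(0)=0$, and put

$$\Lambda(t,s)=\psi(t-s)-\psi(t)-\overline{\psi(s)}.$$

By (15), $e^{\Lambda_n-\Lambda}\to1$ uniformly on $[-a,a]^2$. Since $\Lambda_n-\Lambda$ is continuous and vanishes at the origin, it follows that $\Lambda_n\to\Lambda$. Thus $\Lambda$ is positive semidefinite.

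We finish with Schoenberg's classical argument. For each integer $q\ge1$, the kernel

$$e^{\psi(t-s)/q}=e^{\psi(t)/q}\;\overline{e^{\psi(s)/q}}\;e^{\Lambda(t,s)/q}$$

is positive semidefinite by the Schur product theorem. By Bochner's theorem, $e^{\psi/q}$ is a characteristic function, and its $q$-th power is $\varphi$. $\square$

**Remark 1.** By tightness, Theorem 1 has a uniform form. For every $\delta>0$ there is $\varepsilon>0$ such that, for any model with $m^2\theta\le\varepsilon$, the law of $Y$ is within Lévy distance $\delta$ of an infinitely divisible law. By Proposition 1, it is enough that $m^3\rho\le\varepsilon$.

**Remark 2.** Every centered infinitely divisible law of variance 1 occurs as a limit. Indeed, it is the law of a sum of $d$ independent identically distributed terms, for which $m=1$ and $\theta=1/d$.

### 3.5. A criterion based on DGSM and crossed DGSM

Suppose that each $X_j$ is real and satisfies a Poincaré inequality with constant $C(\mu_j)$. Suppose also that the first-order and crossed second-order derivatives of $g$ are square-integrable. It is proved in [23, 15] and in [20], respectively, that

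$$S_j^{T}\le U_j:=\frac{C(\mu_j)}D\,E\Big(\frac{\partial g}{\partial x_j}\Big)^2,\qquad S_{j,k}^{\rm super}\le U_{j,k}:=\frac{C(\mu_j)C(\mu_k)}D\,E\Big(\frac{\partial^2g}{\partial x_j\partial x_k}\Big)^2\quad(j\ne k).$$

The expressions defining $m$ and $\theta$ are nondecreasing in each index, which gives the following result.

**Corollary 1.** *For a sequence of models satisfying these assumptions, every limit law of $Y_n$ is infinitely divisible as soon as*

$$\Big(\sum_jU_j\Big)^2\Big(\sum_jU_j^2+\sum_{j\ne k}\min(U_{j,k},U_jU_k)\Big)\to0 .$$

This condition uses only the quantities computed in the screening procedure of [20]. The pure second derivatives $\partial^2g/\partial x_j^2$ play no role.

## 4. Computation of the limit law

The limit can be computed from the neighborhood contributions $Z_k$. For $f=f_n$ as in Section 3.4, put

$$\xi_k=\sum_{I\ni k}\frac{f_I}{|I|},\qquad\psi_n(t)=i\int_0^t\sum_kE\big[\xi_k\,e^{isZ_k}\big]\,ds .$$

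For an additive model, $\xi_k=Z_k=g_k$ and $\psi_n(t)=\sum_kE[e^{itg_k}-1]$. This is the exponent of the classical accompanying law [12].

**Proposition 2.** *Assume that $m_n^2\theta_n\to0$. Then $Y_n$ converges in law if and only if $\psi_n$ converges pointwise. In that case the limit has characteristic function $\exp(\lim\psi_n)$.*

*Proof.* The function $\xi_k$ depends only on $\mathbf X_{N_k}$. It satisfies $\Delta_k\xi_k=\xi_k$, $\sum_k\xi_k=f$ and $\sum_k\|\xi_k\|^2\le1$.

Apply Lemma 2 with $h=tf$, $N=N_k$, $u=\omega_{k,t}$ and $v=\xi_k$. By (9) and (10),

$$\big|E[\xi_ke^{itf}]-\varphi_n(t)\,E[\xi_ke^{itZ_k}]\big|\le t^2\|\xi_k\|\,e_k .$$

Summing over $k$ and using (11) and (12), we get $|\varphi_n'(t)-\psi_n'(t)\varphi_n(t)|\le6t^2\eta_n$.

Along any subsequence on which $Y_n$ converges, $\varphi_n$ tends locally uniformly to a characteristic function without zeros. After dividing by $\varphi_n$ and integrating, we find that $\psi_n$ tends to its continuous logarithm along that subsequence. Both implications now follow from tightness. $\square$

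When higher moments are available, two of them can identify the limit. The argument for infinitely divisible laws is known (see [1]), and Theorem 1 transfers it to non-additive models.

**Corollary 2.** *Assume that $m_n^2\theta_n\to0$, $EY_n^3\to\gamma\in\mathbb R$ and $\limsup EY_n^4\le3+\gamma^2$. If $\gamma=0$, then $Y_n$ converges to the standard normal law. Otherwise it converges to the law of $\gamma(P-\gamma^{-2})$, where $P$ is Poisson with mean $\gamma^{-2}$.*

*Proof.* By uniform integrability and Fatou's lemma, a limit law has mean 0, variance 1, third cumulant $\gamma$ and fourth cumulant at most $\gamma^2$. By Theorem 1 and Kolmogorov's formula [12], its exponent is $\int(e^{itx}-1-itx)\,x^{-2}\,d\Gamma(x)$ for a probability measure $\Gamma$. The third and fourth cumulants are $\int x\,d\Gamma$ and $\int x^2\,d\Gamma$. Hence $\Gamma$ is the point mass at $\gamma$. $\square$

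## 5. Sharpness of the criterion

A particular model may have an infinitely divisible output and a large overlap index; a single normal input is an example. The appropriate converse concerns what can be deduced from the indices alone.

Call *index family* any probability vector $(S_I)$ on the nonempty subsets of $\{1,\dots,d\}$. A sequence of index families *forces infinite divisibility* if every sequence of models with these Sobol' indices has only infinitely divisible limit laws. Let $\theta^{(L)}$ be the value of (1) when the $S_I$ with $|I|>L$ are replaced by 0, without renormalization.

**Theorem 2.** *A sequence of index families with bounded mean dimension forces infinite divisibility if and only if $\theta_n^{(L)}\to0$ for every $L$. The condition is necessary even without the bound on the mean dimension, and even if only inputs uniform on $[0,1]$ are allowed.*

*In particular, index families of bounded order force infinite divisibility if and only if $\theta_n\to0$, or equivalently $\rho_n\to0$.*

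*Proof.* Necessity is Proposition 3 in Appendix A.

For sufficiency, choose $L_n\to\infty$ slowly enough that $\theta_n^{(L_n)}\to0$. Delete from $Y_n$ its terms of order larger than $L_n$. The deleted variance is at most $m_n/L_n\to0$, so the standardized truncated models have the same limit laws as $Y_n$. For large $n$ the remaining variance is at least $1/2$. The truncated model then has mean dimension at most $2m_n$ and overlap index at most $4\theta_n^{(L_n)}$, and Theorem 1 applies.

For families of order at most $L$, we have $\theta^{(L')}\le\theta^{(L)}=\theta$ for all $L'$. The last assertion follows from this and Proposition 1. $\square$

Thus, for bounded order, the FANOVA graph and the total indices decide the question. Knowing all the other Sobol' indices adds nothing.

## 6. Examples for some analytical functions

### 6.1. Second-order polynomials

Let $g=\sum_{j<k}\beta_{j,k}X_jX_k$, with $\sum_{j<k}\beta_{j,k}^2=1$. The inputs are centered with unit variance, and their laws may vary freely along the sequence. Here $m=2$ and $S_{j,k}^{\rm super}=\beta_{j,k}^2$. If the coefficients have equal modulus on the edges of an $r$-regular graph and vanish elsewhere, then

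$$\theta=\frac4d+\min\Big(2,\frac{4r}d\Big).$$

All limit laws are therefore infinitely divisible when $r/d\to0$.

They need not be normal. Take the incidence graph of a projective plane of order $q\to\infty$, with $n=q^2+q+1$ points, $n$ lines and positive coefficients. Give each point a standard normal input. Give each line an input equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and to 0 otherwise.

Given the line inputs, $g$ is centered normal with variance $P+O(P^2/q)$, where $P$ is the number of nonzero line inputs. As $P$ is asymptotically Poisson with mean 1, the limit has characteristic function $\exp(e^{-t^2/2}-1)$. In this example any two lines have a common neighbor, so the neighborhoods $N_k$ are far from disjoint.

### 6.2. Functions with separated variables

Let $g=\prod_jh_j(X_j)$. Put $p_j=\operatorname{var}h_j(X_j)/Eh_j(X_j)^2$ and $v=D/Eg^2\le1$. Expanding the product, as in [20], gives

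$$S_j^{T}=\frac{p_j}v,\qquad S_{j,k}^{\rm super}=v\,S_j^{T}S_k^{T}\quad(j\ne k),\qquad\text{hence}\quad\theta\ge vm^2 .$$

These functions have exactly the product pattern that the overlap index detects.

For instance, take uniform inputs on $[0,1]$ and $h_j(x)=1_{\{x>1/d\}}$. Then $p_j=1/d$ and $v\to1-e^{-1}$, so the total indices tend to 0 and $m$ stays bounded. The limit is a nondegenerate two-point law, which is not infinitely divisible. Small total indices and a bounded mean dimension are therefore not sufficient.

### 6.3. Models with interactions of growing order

Suppose that all total indices are equal, and that $g$ is carried by a graph with $|N_k|\le r$ for all $k$. Then $\theta\le rm^2/d$, and Theorem 1 applies when $m^4r/d\to0$.

For example, place identically distributed inputs $X_{uv}$ on the edges of the complete graph with $n$ vertices, and let

$$g=\sum_{v=1}^nh_n\big((X_{uv})_{u\ne v}\big),$$

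where $h_n$ is symmetric and square-integrable. Any two summands share an input, and interactions of order up to $n-1$ may be present. Here $r=2n-3$ and $d=\binom n2$. All limit laws are thus infinitely divisible whenever the mean dimension of $g$ is $o(n^{1/4})$.

## 7. Conclusion

The indices used to screen interactions also constrain the law of the output. For square-integrable models with independent inputs, the condition $m^2\theta\to0$ implies that all limit laws are infinitely divisible. Under Poincaré inequalities, this condition can be verified with DGSM and crossed DGSM. For bounded mean dimension, its truncated version is exactly what Sobol' indices must satisfy to guarantee the conclusion.

Two questions remain. We do not know whether the factor $m^2$ can be removed from Theorem 1. Also, Remark 1 rests on compactness, and an explicit rate would be needed to apply the criterion to a single numerical model.

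## Appendix A. Models with prescribed indices and a limit that is not infinitely divisible

**Proposition 3.** *Suppose that a sequence of index families satisfies $\limsup_n\theta_n^{(L)}>0$ for some $L$. Then there are models with independent inputs uniform on $[0,1]$, having exactly these Sobol' indices, with a limit law that is not infinitely divisible.*

*Proof.* Pass to a subsequence on which $\theta_n^{(L)}\ge\theta_0$, where $0<\theta_0\le1$. We omit the index $n$ when possible.

*Step 1: a necessary condition for infinite divisibility.* Let $(q_1,q_2,q_3)=(2,3,5)$. For $a=1,2,3$, put

$$y_a=1-\cos\frac{2\pi}{q_a},\qquad c_a=\frac{30\,\epsilon}{q_a},\qquad t_a=\frac{2\pi}{\epsilon\,q_a},$$

where $\epsilon>0$ is fixed by $\sum_ac_a^2/y_a=1$. Modulo $2\pi$, we have $c_at_b\equiv0$ for $a\ne b$, and $c_at_a\equiv2\pi/q_a$. For $z\in\{-1,0,1\}^3$ and $t(z)=\sum_az_at_a$, it follows that

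$$1-\cos\big(c_a\,t(z)\big)=|z_a|\,y_a .\tag{A.1}$$

Expand the nonnegative function

$$H(x)=(1-\cos t_1x)(1-\cos t_2x)(1+\cos t_3x)=\sum_z\alpha_z\cos\big(t(z)x\big),$$

where $\alpha_z=(-\frac12)^{|z_1|+|z_2|}(\frac12)^{|z_3|}$. Since $H(x)=O(x^4)$ near 0, we have $\sum_z\alpha_z=\sum_z\alpha_z\,t(z)^2=0$.

If $\varphi$ is infinitely divisible with Lévy measure $\Pi$, the Lévy–Khintchine formula [21] gives $\log|\varphi(t)|=-\sigma^2t^2/2+\int(\cos tx-1)\,d\Pi(x)$. Therefore

$$\mathcal J(\varphi):=\sum_z\alpha_z\log|\varphi(t(z))|=\int H\,d\Pi\ge0 .\tag{A.2}$$

*Step 2: the model.* In this appendix, write

$$T_j=\sum_{I\ni j,\ |I|\le L}S_I,\qquad T_{jk}=\sum_{I\supseteq\{j,k\},\ |I|\le L}S_I,\qquad w_{jk}=\min\Big(1,\frac{T_{jk}}{T_jT_k}\Big),$$

with $w_{jk}=0$ if $T_{jk}=0$. Then $\sum_jT_j\le L$ and $\sum_{j,k}T_jT_kw_{jk}=\theta^{(L)}$.

Set $\lambda=\theta_0/(200L^3)$. Let $P_j,Q_j$, $1\le j\le d$, be independent Poisson variables, both with mean $\lambda T_j$. For $|I|\le L$ and $S_I>0$, define

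$$M_{1,I}=S_I\sum_{j\in I}\frac{P_j}{T_j},\qquad M_{2,I}=S_I\sum_{k\in I}\frac{Q_k}{T_k},\qquad M_{3,I}=S_I\sum_{j,k\in I}\frac{w_{jk}P_jQ_k}{T_{jk}} .$$

For the other sets $I$, put $M_{a,I}=0$. Since $\lambda L\le1$, each $M_{a,I}$ has mean at most $S_I$. Their sums over $I$ are

$$M_1=\sum_jP_j,\qquad M_2=\sum_kQ_k,\qquad M_3=\sum_{j,k}w_{jk}P_jQ_k .$$

Put $\sigma_I^2=S_I-\sum_a(c_a^2/y_a)\,EM_{a,I}$, which is nonnegative. Given $(P,Q)$, consider the symmetric law with characteristic function

$$\exp\Big(-\frac{\sigma_I^2t^2}2-\sum_aM_{a,I}\,\frac{1-\cos c_at}{y_a}\Big).\tag{A.3}$$

It depends only on $(P_j,Q_j)_{j\in I}$, and the expectation of its variance is $S_I$.

Take further independent uniform variables $V_{j,I}$ on $[0,1]$, one for each $j\in I$. Let $V_I$ be the fractional part of $\sum_{j\in I}V_{j,I}$, and let $g_I$ be the quantile of order $V_I$ of the law (A.3). The inputs

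$$X_j=\big(P_j,\,Q_j,\,(V_{j,I})_{I\ni j}\big)$$

are independent, and $g_I$ is a function of $\mathbf X_I$ with $\|g_I\|^2=S_I$. For each $j\in I$, integrating $g_I$ over $V_{j,I}$ gives 0. Hence $g=\sum_Ig_I$ is a Sobol'–Hoeffding decomposition, with variance 1 and the prescribed indices. Each $X_j$ can be generated as a measurable function of one uniform variable, and this substitution preserves the decomposition.

Given $(P,Q)$, the $g_I$ are independent. With $\sigma^2=\sum_I\sigma_I^2$, the characteristic function of $g$ is thus

$$\varphi_n(t)=e^{-\sigma^2t^2/2}\;E\exp\Big(-\sum_aM_a\,\frac{1-\cos c_at}{y_a}\Big)\ \ge\ e^{-t^2/2}.\tag{A.4}$$

The lower bound follows from Jensen's inequality.

*Step 3: failure of (A.2).* By (A.1), and because the Gaussian factor contributes nothing to $\mathcal J$,

$$\mathcal J(\varphi_n)=\sum_{z\in\{0,1\}^3}(-1)^{z_1+z_2}\log E\,e^{-z_1M_1-z_2M_2-z_3M_3}.$$

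Let $E_{\alpha,\beta}$ denote expectation when $P_j$ and $Q_j$ have means $\alpha T_j$ and $\beta T_j$. Weighting by $e^{-z_1M_1-z_2M_2}$ multiplies the Poisson means by $e^{-z_1}$ and $e^{-z_2}$. The logarithm of the normalizing constant is a function of $z_1$ plus a function of $z_2$, so it cancels in the alternating sum. Thus

$$\mathcal J(\varphi_n)=\sum_{z_1,z_2\in\{0,1\}}(-1)^{z_1+z_2}\log E_{\lambda e^{-z_1},\,\lambda e^{-z_2}}\big[e^{-M_3}\big].\tag{A.5}$$

Let $0<\alpha,\beta\le\lambda$. The variables $1-e^{-M_3}$ and $\sum_{j,k}(1-e^{-w_{jk}})P_jQ_k$ both lie in $[0,M_1M_2]$, and they coincide when $M_1M_2\le1$. They therefore differ by at most $M_1M_2(M_1+M_2-2)$, whose mean under $E_{\alpha,\beta}$ is at most $2(\lambda L)^3$. Put

$$\vartheta=\sum_{j,k}T_jT_k(1-e^{-w_{jk}})\ge\frac{\theta_0}2,\qquad x=E_{\alpha,\beta}\big[1-e^{-M_3}\big].$$

We have shown that $|x-\alpha\beta\vartheta|\le2(\lambda L)^3$, and also $0\le x\le(\lambda L)^2\le\frac14$. Since $|\log(1-x)+x|\le x^2$ in this range,

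$$\big|\log E_{\alpha,\beta}[e^{-M_3}]+\alpha\beta\vartheta\big|\le3(\lambda L)^3 .$$

Substituting in (A.5) and using the value of $\lambda$, we obtain

$$\mathcal J(\varphi_n)\le-\lambda^2(1-e^{-1})^2\vartheta+12(\lambda L)^3\le-\frac{\lambda^2\theta_0}8+\frac{12\,\lambda^2\theta_0}{200}\le-\frac{\lambda^2\theta_0}{16}.$$

This bound does not depend on $n$. By tightness, a further subsequence converges to a law with characteristic function $\varphi$. The lower bound in (A.4) allows us to pass to the limit in $\mathcal J$, so $\mathcal J(\varphi)<0$. By (A.2), this law is not infinitely divisible. $\square$

## References

[1] O. Arizmendi, Convergence of the fourth moment and infinite divisibility, *Probability and Mathematical Statistics* 33 (2013) 201–212.

[2] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *The Annals of Probability* 17 (1989) 9–25.

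[3] B.B. Bhattacharya, S. Mukherjee, S. Mukherjee, Asymptotic distribution of Bernoulli quadratic forms, *The Annals of Applied Probability* 31 (2021) 1548–1597.

[4] B.M. Brown, G.K. Eagleson, Martingale convergence to infinitely divisible laws with finite variances, *Transactions of the American Mathematical Society* 162 (1971) 449–453.

[5] S. Chatterjee, A new method of normal approximation, *The Annals of Probability* 36 (2008) 1584–1610.

[6] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probability Theory and Related Fields* 143 (2009) 1–40.

[7] L.H.Y. Chen, Two central limit problems for dependent random variables, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43 (1978) 223–243.

[8] P. de Jong, A central limit theorem for generalized quadratic forms, *Probability Theory and Related Fields* 75 (1987) 261–277.

[9] P. de Jong, A central limit theorem for generalized multilinear forms, *Journal of Multivariate Analysis* 34 (1990) 275–289.

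[10] C. Döbler, G. Peccati, Quantitative de Jong theorems in any dimension, *Electronic Journal of Probability* 22 (2017), paper 2.

[11] B. Efron, C. Stein, The jackknife estimate of variance, *The Annals of Statistics* 9 (1981) 586–596.

[12] B.V. Gnedenko, A.N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*, Addison-Wesley, 1954.

[13] G. Hooker, Discovering additive structure in black box functions, in: *Proceedings of KDD 2004*, ACM, pp. 575–580.

[14] M. Jansen, Analysis of variance designs for model output, *Computer Physics Communications* 117 (1999) 35–43.

[15] M. Lamboni, B. Iooss, A.-L. Popelin, F. Gamboa, Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests, *Mathematics and Computers in Simulation* 87 (2013) 45–54.

[16] G. Last, G. Peccati, M. Schulte, Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization, *Probability Theory and Related Fields* 165 (2016) 667–723.

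[17] R. Liu, A.B. Owen, Estimating mean dimensionality of analysis of variance decompositions, *Journal of the American Statistical Association* 101 (2006) 712–721.

[18] T. Muehlenstaedt, O. Roustant, L. Carraro, S. Kuhnt, Data-driven Kriging models based on FANOVA-decomposition, *Statistics and Computing* 22 (2012) 723–738.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] O. Roustant, J. Fruth, B. Iooss, S. Kuhnt, Derivative-based sensitivity measures for interactions, preprint hal-00845446v1 (2013).

[21] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[22] I.M. Sobol', Sensitivity estimates for nonlinear mathematical models, *Mathematical Modelling and Computational Experiments* 1 (1993) 407–414.

[23] I.M. Sobol', S. Kucherenko, Derivative based global sensitivity measures and their link with global sensitivity indices, *Mathematics and Computers in Simulation* 79 (2009) 3009–3017.

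[24] T. Trauthwein, Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincaré inequalities, arXiv:2212.03782 (2022).

[25] T. Trauthwein, J.E. Yukich, Second-order Poincaré inequalities and localization on the Poisson space, arXiv:2605.23292 (2026).
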